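# How Much Does Mobility Accelerate Learning? Matching Upper and Lower Bounds for Hierarchical Federated Learning in Vehicular Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hierarchical federated learning (HFL) over a vehicular network, vehicles carry both data and models between edge servers. Chen et al. argued, by comparing two upper bounds, that this speeds up training when the edge datasets differ. We determine the size of the effect for smooth convex losses and finitely many vehicles moving as independent Markov chains. We prove a convergence bound for every transition matrix, in which each spatial mode of the data heterogeneity is weighted by its own relaxation time. For normal transition matrices, which include all reversible and all circulant ones, the bound is explicit. Under stated conditions on the vehicle density and the training length, we match it with a lower bound up to universal constants. On a ring, this gives the speed-up due to mobility and the speed at which it saturates.

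**Index Terms.** Hierarchical federated learning, mobility, heterogeneous data, Markov chains, lower bounds.

## I. Introduction

HFL places edge servers between the devices and the cloud [2]. Each edge server frequently averages the models of nearby devices, and the cloud occasionally averages all models. When the devices are vehicles, the groups being averaged change during training.

Chen, Yan, Sun, Zhou, Gündüz and Niu [1] identified two effects of this change, which they called fusing the edge data and shuffling the edge models. They bounded the loss in the static and mobile scenarios, and measured the benefit of mobility by the difference of the bounds.

Two questions remain. First, a difference of upper bounds does not show that one system is faster than another. Second, [1] replaces the random label proportions at the edges by their means, so the predicted edge heterogeneity tends to zero. Its simulations instead show residual heterogeneity, a gain from adding vehicles, and a gain from speed that saturates.

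We analyze the same algorithm with the actual random trajectories. Our contributions are as follows.

- For every Markov mobility model, we bound the loss through the whole spectrum of the chain (Theorems 1 and 2). We allow gradient noise, need no Lipschitz or cross-entropy assumption, and measure heterogeneity only at the optimum.
- For normal chains, we separate the bound into a fusion term and a shuffling term (Proposition 1) and prove a matching lower bound (Theorem 3). The rate also holds for the final cloud model, up to a logarithm (Proposition 2).
- For the ring, we compute the speed-up up to constants (Proposition 3).

Section II reviews earlier work and Section III gives the model. Section IV states the results, Section V discusses them, and Section VI concludes. The longer proofs are in the appendices.

## II. Related Work

Static HFL was analyzed in [2] and [3]. Wang et al. [3] split the heterogeneity into parts within and between groups. They also treat a uniformly random grouping that stays fixed during training.

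Mobility is studied in [4] and [5] as a source of degradation. Jahani et al. [6] bound the loss of decentralized learning with mobile clients through connectivity over time windows. The closest work is [1]. As printed, the bounds in its Theorems 1 and 2 subtract a term of order $\eta$ from one of order $\eta^2$, and can be negative for a small learning rate $\eta$. We do not use them. We know of no earlier matching lower bound for HFL with mobility.

For decentralized SGD, Koloskova et al. [7] allow changing graphs with an assumed consensus rate. For a fixed graph, Takezawa et al. [8] replace the spectral gap by the whole spectrum in the noise term, while their heterogeneity term still depends on the gap. We show that under mobility the whole spectrum also governs the heterogeneity term. Lower bounds for single-level local SGD appear in [9]–[11].

We borrow several techniques. The descent argument is the standard one for a virtual average [7], and the last-iterate argument is from [12]. Lemma 2 is related to the token representation of the averaging process [13]. Lemma 4 adapts Schonbek's Fourier splitting [14]. Our lower bound, like those in [9], [10], uses nonconstant curvature to turn disagreement into bias.

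## III. HFL with Moving Vehicles

There are $N\ge2$ edge servers, each covering one cell, and $M$ vehicles with equally large datasets. Vehicle $m$ has loss $f_m$, and the objective is $F=\frac1M\sum_m f_m$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, $c$ and $C$ denote universal constants, and $1/0=\infty$.

### A. Training Procedure

An *array* $a=(a_m)$ assigns a vector to each vehicle. Write $|\cdot|$ for the Euclidean norm, $\langle a,a'\rangle=\frac1M\sum_m a_m^\top a'_m$, and $\|a\|^2=\langle a,a\rangle$. The operator $\Pi$ replaces every entry by the mean $\bar a$, and $a^\perp=a-\Pi a$. An array is *centered* if $\bar a=0$.

We study the algorithm Mob-HierFAVG of [1]. An edge aggregation follows every $\tau_l$ local updates, and a cloud aggregation follows every $\tau_e$ edge aggregations. Training lasts $K$ cloud epochs, which is $R=K\tau_e$ edge epochs or $T=R\tau_l$ local updates.

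Let $X_m^j$ be the cell of vehicle $m$ at iteration $j\tau_l$. Let $W_j$ replace each entry of an array by the mean over its cell at that time. All vehicles start from one model, and the array of models evolves by

$$
w^{(\tau+1)}=V_{\tau+1}\Big(w^{(\tau)}-\eta\big(\nabla f_m(w_m^{(\tau)})+\xi_m^{(\tau)}\big)_m\Big),\qquad
V_\tau=\begin{cases}I,&\tau_l\nmid\tau,\\ W_{\tau/\tau_l},&\tau_l\mid\tau,\ \tau_l\tau_e\nmid\tau,\\ \Pi,&\tau_l\tau_e\mid\tau.\end{cases}
$$

Here $\xi$ is the gradient noise. Put $h=\eta\tau_l$. The virtual cloud model is $u^{(\tau)}=\bar w^{(\tau)}$. We consider two outputs: the average $\hat u=\frac1T\sum_{\tau=0}^{T-1}u^{(\tau)}$, which requires one final upload of running sums, and the final cloud model $u^{(T)}$.

### B. Data Distribution

**Assumption 1.**

1. Each $f_m$ is convex and $\beta$-smooth. The objective attains its minimum $F^*$ at a point $w^*$ with $|u^{(0)}-w^*|\le D$.
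2. The gradients $b_m=\nabla f_m(w^*)$ satisfy $|b_m|\le\delta$.
3. Batches are independent across vehicles and iterations, and independent of the trajectories. At every model, the noise has mean zero and second moment at most $\sigma^2$.

The array $b$ is centered. We put $\nu^2=\delta^2+\sigma^2/\tau_l$.

### C. Mobility Model

The trajectories $(X_m^j)_{j\ge0}$ are independent Markov chains with deterministic initial cells and transition matrix $Q$. Let $\pi$ be a stationary distribution with smallest entry $\pi_{\min}>0$. The static scenario is $Q=I$. The next assumption quantifies the premise of [1] that vehicles greatly outnumber edge servers.

**Assumption 2.** Cell $n$ initially holds between $\frac34M\pi_n$ and $\frac54M\pi_n$ vehicles, and $M\pi_{\min}\ge48\log(4\tau_e/\pi_{\min})$.

For uniform $\pi$, the last condition is $M\ge48N\log(4N\tau_e)$. The initial placement of the data is unrestricted.

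Let $Q^*$ be the adjoint of $Q$ in $L^2(\pi)$. Choose an orthonormal eigenbasis $\varphi_0=1,\varphi_1,\dots,\varphi_{N-1}$ of $I-QQ^*$, with eigenvalues $0=g_0\le g_1\le\dots\le g_{N-1}\le1$. If $Q$ is reversible with eigenvalues $\lambda_i$, then $g_i=1-\lambda_i^2$. Sums over the *modes* $i$ run from $1$ to $N-1$. Define

$$
t_i=\min\{\tau_e,1/g_i\},\qquad t_*=\min\{\tau_e,\log(2/\pi_{\min})/g_1\}.
$$

## IV. Convergence Analysis

### A. Convergence under General Markov Mobility

We measure the edge heterogeneity in mode $i$ at the start of training and on average over training:

$$
\Delta_i=\Big|\frac1M\sum_m\varphi_i(X_m^0)b_m\Big|,\qquad
\bar\Delta_i^2=\frac1R\sum_{j=0}^{R-1}\mathbb E\Big|\frac1M\sum_m\varphi_i(X_m^j)b_m\Big|^2 .
$$

The disagreement between vehicles is driven by the *drift*

$$
z^{(0)}=0,\qquad z^{(\tau+1)}=V_{\tau+1}\Big(z^{(\tau)}+\frac{b+\xi^{(\tau)\perp}}{\tau_l}\Big).
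$$

For sequences of arrays, write $\langle a,a'\rangle_T=\frac1T\sum_{\tau=0}^{T-1}\langle a^{(\tau)},a'^{(\tau)}\rangle$, with norm $\|\cdot\|_T$.

**Theorem 1.** Under Assumptions 1 and 2,

$$
\mathbb E\|z\|_T^2\lesssim\Gamma_0:=\nu^2+\sum_i t_i^2\bar\Delta_i^2+\frac{\sigma^2}{M\tau_l}\sum_i t_i .
$$

*Proof.* See Appendix A.

**Theorem 2.** Under Assumptions 1 and 2, if $h\beta t_*\le c$, then

$$
\mathbb EF(\hat u)-F^*\lesssim\frac{D^2}{\eta T}+\frac{\eta\sigma^2}{M}+\beta h^2\Gamma_0 .\tag{1}
$$

With a suitable constant learning rate,

$$
\mathbb EF(\hat u)-F^*\lesssim\frac{\beta D^2t_*}{R}+\frac{\sigma D}{\sqrt{MT}}+\Big(\frac{\beta\Gamma_0D^4}{R^2}\Big)^{1/3}.\tag{2}
$$

*Proof.* See Appendix B.

### B. The Sharp Rate for Normal Chains

From now on Assumptions 1 and 2 hold and $Q$ is *normal*, meaning $QQ^*=Q^*Q$.

**Definition 1.** The *mobility coefficient* is

$$
\Gamma=\nu^2+\underbrace{\sum_i t_i^2\Delta_i^2\min\Big\{1,\frac1{g_iR}\Big\}}_{\text{fusion}}
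+\underbrace{\frac{\delta^2}{M}\sum_i t_i^2\min\{1,g_iR\}}_{\text{shuffling}}
+\underbrace{\frac{\sigma^2}{M\tau_l}\sum_i t_i}_{\text{noise}} .
$$

In mode $i$, mobility removes the initial heterogeneity $\Delta_i^2$ over about $1/g_i$ edge epochs and replaces it by a fluctuation of size $\delta^2/M$. It also shortens the time over which disagreement accumulates, from $\tau_e$ to $t_i$.

**Proposition 1.** $\Gamma_0\lesssim\Gamma\lesssim\nu^2t_1^2$.

*Proof.* See Appendix C.

**Proposition 2.** If $h\beta t_*\le c/\sqrt{\log(2T)}$, then

$$
\mathbb EF(u^{(T)})-F^*\lesssim\frac{D^2}{\eta T}+\Big(\frac{\eta\sigma^2}{M}+\beta h^2\Gamma\Big)\log(2T).
$$

*Proof.* See Appendix C.

For the lower bound, fix $Q$ and the initial cells. Take the parameters $\beta,D,\sigma,\delta,(\Delta_i)$ of any task, with $\beta,D,\nu>0$. Let $\mathcal T$ be the class of tasks, in any dimension, that satisfy Assumption 1 with parameters at most these. Put $h_0=(D^2/(\beta\Gamma R))^{1/3}$.

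**Theorem 3.** Let $\tau_l\ge2$ and $K\ge2$. Suppose that

(i) $h_0t_*(\beta+\nu/D)\le1$ and $\sigma\le\beta D\sqrt{MT}$;

(ii) $\Gamma\ge\delta^2t_1^2/(M^2\pi_{\min})$.

Then

$$
\inf_{\eta>0}\ \sup_{\mathcal T}\ \big(\mathbb EF(\hat u)-F^*\big)\ \asymp\ \frac{\sigma D}{\sqrt{MT}}+\Big(\frac{\beta\Gamma D^4}{R^2}\Big)^{1/3}.\tag{3}
$$

The lower bound also holds for $u^{(T)}$.

*Proof.* See Appendix D.

Condition (i) holds for all large $K$, because $\Gamma\ge\nu^2$. Condition (ii) prevents a single vehicle from dominating the drift. It holds if $g_1R\ge1$, or if $\Delta_1^2\ge\delta^2/M$, or if $\tau_e\le M\sqrt{\pi_{\min}}$.

### C. The Ring Topology

Consider the ring of [1] with $N\ge3$ and uniform $\pi$. A vehicle moves to each adjacent cell with probability $q/2$ and otherwise stays. Thus $q$ measures speed. Let $\sigma=0$.

We call the data *edge non-i.i.d.* if $\sum_i\Delta_i^2\ge\delta^2/2$, and *edge i.i.d.* if all $\Delta_i$ vanish.

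**Proposition 3.** For $q=0$, we have $\Gamma\asymp\delta^2\tau_e^2$ for edge non-i.i.d. data and $\Gamma=\delta^2$ for edge i.i.d. data. For $0<q\le\frac12$ and $R\ge MN^2/q$, every initial data distribution gives

$$
\Gamma\asymp\delta^2\Big(1+\frac{\Psi}{M}\Big),\qquad
\Psi=\min\Big\{N\tau_e^2,\ \frac{N\tau_e^{3/2}}{\sqrt q},\ \frac{N^4}{q^2}\Big\}.
$$

*Proof.* Appendix C shows $\sum_i\Delta_i^2\le2\delta^2$. For $q=0$, all $g_i$ vanish and the claims follow.

For $q>0$, the eigenvalues of $Q$ are $1-q(1-\cos(2\pi k/N))\in[0,1]$, so $g_i\asymp qi^2/N^2$. Hence $g_iR\gtrsim M$. The fusion term is then $O(\delta^2t_1^2/M)$, and the shuffling term is of order $\frac{\delta^2}M\sum_it_i^2$.

Finally, split $\sum_i\min\{\tau_e,N^2/(qi^2)\}^2$ at $i=N/\sqrt{q\tau_e}$. This gives the three expressions in $\Psi$ for $q\tau_e\le1$, for $1\le q\tau_e\le N^2$, and for $q\tau_e\ge N^2$, respectively. ∎

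## V. Discussion

### A. Impact of Mobility

For $\sigma=0$, the rate (3) corresponds to $D^2\sqrt{\beta\Gamma}\,\epsilon^{-3/2}$ edge epochs to reach a sufficiently small error $\epsilon$. Proposition 3 therefore has the following worst-case consequences, up to constants.

*1) Data distribution.* For edge non-i.i.d. data, mobility shortens training by the factor

$$
\frac{\tau_e}{\sqrt{1+\Psi/M}}\ \gtrsim\ \min\{\tau_e,\sqrt{M/N}\}.
$$

For edge i.i.d. data, it lengthens training by at least the factor $\sqrt{1+\Psi/M}$.

*2) Speed and number of vehicles.* The gain saturates once $\Psi\le M$, because the rate then equals that of cloud aggregation after every edge epoch. This happens at every positive speed if $M\ge N\tau_e^2$. Otherwise it requires

$$
q\ge\min\{N^2\tau_e^3/M^2,\ N^2/\sqrt M\}.
$$

Before saturation, adding vehicles increases the gain. Both effects agree qualitatively with the simulations in [1].

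*3) Direction of travel.* On a one-way ring where a vehicle advances with probability $q$, the numbers $g_i$ are $2q(1-q)(1-\cos(2\pi k/N))$. They are largest at $q=\frac12$ and vanish at $q=1$, when all vehicles travel in convoys. Thus only relative motion helps.

### B. Comparison and Scope

The table lists the coefficient that plays the role of $\Gamma$, for $\sigma=0$ and worst-case initial data. The earlier results concern other communication models, and [3] bounds gradient norms of nonconvex losses.

| Analysis | Coefficient |
|---|---|
| Fixed grouping [3] | $\delta^2\tau_e^2$ |
| Random fixed grouping [3] | $\delta^2(1+N\tau_e^2/M)$ |
| Gossip with consensus time $t_1$ [7], [8] | $\delta^2t_1^2$ |
| This paper, for $g_1R\ge M$ | $\delta^2\big(1+\frac1M\sum_it_i^2\big)$ |

Up to constants, the last entry never exceeds any of the others. On a ring with $q\tau_e=N^2$ and $M\le\tau_e^2$, it is smaller than the best of them by a factor of order $N$.

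Our results require convex losses, equal dataset sizes and Assumption 2. The lower bound concerns Mob-HierFAVG with a constant learning rate. We do not claim that (2) is tight when condition (i) or (ii) fails.

## VI. Conclusion

We have bounded the loss of HFL under general Markov mobility and, under the conditions of Theorem 3, determined its worst-case rate for normal chains. Mobility replaces the initial edge heterogeneity by a fluctuation of size $\delta^2/M$ per mode, and shortens the time over which each mode accumulates. Sharp rates for sparse traffic and for nonconvex losses remain to be found.

## Appendix A: Proof of Theorem 1

Let $\mathcal F_j$ be generated by $X^0,\dots,X^j$ and all batches. For $s\le j$, put $P_{j,s}=W_j\cdots W_s-\Pi$. Define a map $S_j$ from arrays to functions on cells, and its adjoint, by

$$
(S_ja)(n)=\frac1{M\pi_n}\sum_{m:X_m^j=n}a_m,\qquad S_j^*\varphi=\big(\varphi(X_m^j)\big)_m .
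$$

We have $S_jW_j=S_j$. For $\mathcal F_j$-measurable $a$, we also have $\mathbb E[S_{j+1}a\mid\mathcal F_j]=Q^*S_ja$. Therefore, for $\mathcal F_s$-measurable $a$,

$$
\mathbb E[S_jP_{j,s}a\mid\mathcal F_s]=(Q^*)^{j-s}S_sa^\perp .\tag{4}
$$

Let $B_j$ be the event that every cell $n$ holds between $\frac12M\pi_n$ and $2M\pi_n$ vehicles at epoch $j$. On $B_j$,

$$
\tfrac12\|\varphi\|_\pi^2\le\|S_j^*\varphi\|^2\le2\|\varphi\|_\pi^2,\qquad
\tfrac12\|W_ja\|^2\le\|S_ja\|_\pi^2\le2\|W_ja\|^2 .\tag{5}
$$

**Lemma 1.** For every $j$, $\ \mathbb P(B_j^c)\le\varepsilon:=\pi_{\min}/(8\tau_e^2)$.

*Proof.* Each cell count is a sum of independent indicators. By stationarity of $\pi$, its mean stays in $[\frac34M\pi_n,\frac54M\pi_n]$. Chernoff bounds give $\mathbb P(B_j^c)\le2Ne^{-M\pi_{\min}/24}$. Now use Assumption 2 and $N\le1/\pi_{\min}$. ∎

The next lemma handles the dependence between the matrices $W_j$.

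**Lemma 2.** Let $a$ be deterministic and centered, let $s\le s'\le j$, and let $A$ be a deterministic positive semidefinite operator on $L^2(\pi)$. Then

$$
\mathbb E\langle P_{j,s}a,P_{j,s'}a\rangle=\mathbb E\|P_{j,s}a\|^2,\tag{6}
$$

$$
\mathbb E\langle AS_ja,S_jP_{j,s}a\rangle_\pi=\mathbb E\|A^{1/2}S_jP_{j,s}a\|_\pi^2\le\mathbb E\|A^{1/2}S_ja\|_\pi^2 .\tag{7}
$$

*Proof.* Initially place token $m$ in vehicle $m$. At each epoch $r$, before the vehicles move, permute the tokens uniformly within each cell, using fresh randomness. Let $\Lambda_r$ be the permutation matrix, and put $\Theta_r=\Lambda_{r-1}\cdots\Lambda_0$.

Given the past, the tokens sit in distinct vehicles, which move independently according to $Q$. Hence the token trajectories have the same joint law as the vehicle trajectories. It therefore suffices to prove the claims for the operators defined by the tokens, which are $\tilde W_r=\Theta_r^\top W_r\Theta_r$ and $\tilde S_r=S_r\Theta_r$.

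Put $Y_s=P_{j,s}\Theta_sa$. Since $\Lambda_rW_r=W_r$,

$$
\tilde P_{j,s}a=\Theta_j^\top Y_s,\qquad \tilde S_j\tilde P_{j,s}a=S_jY_s,\qquad \tilde S_ja=S_jY_j .
$$

Given all vehicle trajectories, the $\Lambda_r$ are independent with means $W_r$. Thus $Y_0,\dots,Y_j$ is a martingale under this conditioning. Both claims follow from the orthogonality of martingale increments and the fact that $\Theta_j$ is an isometry. ∎

**Lemma 3.** Let $a=W_ja$ be centered and $\mathcal F_j$-measurable, and put $\hat a_i=\langle S_ja,\varphi_i\rangle_\pi$. On $B_j$, for every $\theta>0$,

$$
\mathbb E\big[\|W_{j+1}a\|^2\mid\mathcal F_j\big]\le(1-\theta)\|a\|^2+4\theta\sum_{g_i<48\theta}|\hat a_i|^2 .
$$

*Proof.* We may treat each coordinate separately. Write $a=S_j^*\varphi$ and $c_i=\langle\varphi,\varphi_i\rangle_\pi$. If $\mathcal E_n$ is the set of vehicles in cell $n$ at epoch $j+1$, then

$$
\|a\|^2-\|W_{j+1}a\|^2=\frac1{2M}\sum_n\sum_{m,m'\in\mathcal E_n}\frac{(a_m-a_{m'})^2}{|\mathcal E_n|}.
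$$

Condition on $\mathcal F_j$ and on two distinct vehicles arriving in cell $n$. The mean of $|\mathcal E_n|$ is then at most $2+2M\pi_n\le3M\pi_n$. By Jensen's inequality and the lower bounds on the counts in $B_j$, the expected decrease is at least

$$
\frac1{24}\sum_{x,x'}\pi_x\pi_{x'}\big(\varphi(x)-\varphi(x')\big)^2\sum_n\frac{Q_{xn}Q_{x'n}}{\pi_n}
=\frac1{12}\langle\varphi,(I-QQ^*)\varphi\rangle_\pi=\frac1{12}\sum_ig_ic_i^2 .
$$

Since $a$ is centered, $\|a\|^2=\sum_ic_i\hat a_i$. By (5), both $\sum_ic_i^2$ and $\sum_i\hat a_i^2$ are at most $2\|a\|^2$. Split the sum at $g_i=48\theta$ and apply Cauchy–Schwarz to each part. This gives

$$
\|a\|^2\le4\sum_{g_i<48\theta}\hat a_i^2+4\sum_{g_i\ge48\theta}c_i^2\le4\sum_{g_i<48\theta}\hat a_i^2+\frac1{12\theta}\sum_ig_ic_i^2 .
$$

Multiply by $\theta$ and combine with the bound on the decrease. ∎

**Lemma 4.** Let $a$ be deterministic and centered, and put $m_i(j)=\mathbb E|\langle S_ja,\varphi_i\rangle_\pi|^2$. Then

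$$
\mathbb E\|P_{s+r,s}a\|^2\lesssim\varepsilon\|a\|^2+\frac1{(r+1)^3}\sum_i\ \sum_{0\le k\le\min\{r,144/g_i\}}(k+1)^2m_i(s+k).
$$

*Proof.* Call the left side $x_r$. By (5), $x_0\le\varepsilon\|a\|^2+2\sum_im_i(s)$.

On $B_{s+k}$, apply Lemma 3 to $P_{s+k,s}a$ with $\theta_k=3/(k+4)$. On the complement, use that averaging does not increase the norm. Inequality (7), with $A$ the projection onto $\varphi_i$, bounds the mode coefficients. We obtain

$$
x_{k+1}\le(1-\theta_k)x_k+\theta_k\varepsilon\|a\|^2+4\theta_k\sum_{g_i<48\theta_k}m_i(s+k).
$$

Put $p_k=(k+1)(k+2)(k+3)$. Then $p_{k+1}(1-\theta_k)=p_k$ and $p_{k+1}\theta_k=3(k+2)(k+3)$. Subtract $\varepsilon\|a\|^2$ from both sides, multiply by $p_{k+1}$, and sum over $k<r$. ∎

We now prove Theorem 1. In Lemma 4, the total weight of mode $i$ is at most $C\gamma_i(r)$, where $\gamma_i(r)=\min\{1,(g_i(r+1))^{-3}\}$. These weights satisfy

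$$
\sum_{r<\tau_e}\gamma_i(r)\lesssim t_i,\qquad\sum_{r<\tau_e}(r+1)\gamma_i(r)\lesssim t_i^2 .\tag{8}
$$

Split $z=z_{\rm d}+z_{\rm n}$ into the parts driven by $b$ and by $\xi$. Write $\tau=j\tau_l+k$ with $0\le k<\tau_l$, and put $\ell=j\bmod\tau_e$. Then

$$
z_{\rm d}^{(\tau)}=\frac k{\tau_l}b+\sum_{r=0}^{\ell-1}P_{j,j-r}b .\tag{9}
$$

By (6),

$$
\mathbb E\|z_{\rm d}^{(\tau)}\|^2\le2\delta^2+2\sum_{r<\ell}(2r+1)\,\mathbb E\|P_{j,j-r}b\|^2 .\tag{10}
$$

Apply Lemma 4 and average over $j<R$. Every shifted time average of $m_i$ that occurs is at most $\bar\Delta_i^2$. Using (8) and $\varepsilon\tau_e^2\le1$, we get $\mathbb E\|z_{\rm d}\|_T^2\lesssim\delta^2+\sum_it_i^2\bar\Delta_i^2$.

Given the trajectories, the vectors $\xi_m^{(\tau)}$ have mean zero and are uncorrelated. Hence, with $\|\cdot\|_F$ the Frobenius norm,

$$
\mathbb E\|z_{\rm n}^{(\tau)}\|^2\le\frac{\sigma^2}{\tau_l}\Big(1+\frac1M\sum_{r<\ell}\mathbb E\|P_{j,j-r}\|_F^2\Big).
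$$

Let $a$ be the centered array whose entries are the rows of $I-\Pi$. Then $\|a\|\le1$ and $\|P_{j,s}a\|^2=\|P_{j,s}\|_F^2/M$. Its mode coefficients satisfy $m_i(j)\le\mathbb E\|S_j^*\varphi_i\|^2/M\le5/(4M)$. Lemma 4 and (8) give, for every $\tau$,

$$
\mathbb E\|z_{\rm n}^{(\tau)}\|^2\lesssim\frac{\sigma^2}{\tau_l}\Big(1+\frac1M\sum_it_i\Big).\tag{11}
$$

This completes the proof. ∎

## Appendix B: Proof of Theorem 2

Put $d_m^{(\tau)}=\nabla f_m(w_m^{(\tau)})-b_m$ and $e=w^\perp+hz$.

**Lemma 5.** There is a nonincreasing sequence $\kappa\ge0$ with $\sum_{k\ge1}\kappa(k)\lesssim\tau_lt_*$ such that

$$
\big(\mathbb E\|e^{(\tau)}\|^2\big)^{1/2}\le\eta\sum_{\tau'<\tau}\kappa(\tau-\tau')\big(\mathbb E\|d^{(\tau')\perp}\|^2\big)^{1/2}.
$$

Consequently, $\mathbb E\|e\|_T^2\lesssim h^2t_*^2\,\mathbb E\|d^\perp\|_T^2$.

*Proof.* We have $|(Q^r)_{xn}/\pi_n-1|\le(1-g_1)^{r/2}/\pi_{\min}$. Thus, for $r\ge2\log(4/\pi_{\min})/g_1$, the proof of Lemma 1 gives $\mathbb P(B_{s+r}^c\mid\mathcal F_s)\le\frac18$, whatever the positions at epoch $s$.

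Let $a$ be centered and $\mathcal F_s$-measurable, and put $x_r=\mathbb E[\|P_{s+r,s+1}a\|^2\mid\mathcal F_s]$. For $r$ as above, Lemma 3 with $\theta=g_1/48$ gives

$$
x_{r+1}\le(1-\theta)x_r+\theta\|a\|^2/8 .
$$

Hence $x_{r_0}\le\|a\|^2/4$ for $r_0=\lceil C\log(2/\pi_{\min})/g_1\rceil$. If $g_1=0$, set $r_0=\infty$.

The recursions for $w$ and $z$ give

$$
e^{(\tau)}=-\eta\sum_{\tau'<\tau}V_\tau\cdots V_{\tau'+1}d^{(\tau')\perp}.
$$

The array $d^{(\tau')}$ is $\mathcal F_{\lfloor\tau'/\tau_l\rfloor}$-measurable, and a term vanishes if its product contains $\Pi$. Minkowski's inequality proves the first claim with $\kappa(k)=2^{-\lfloor k/(r_0\tau_l)\rfloor}\mathbf 1\{k<\tau_l\tau_e\}$. Young's convolution inequality gives the second. ∎

Define

$$
\alpha_\tau=\mathbb EF(u^{(\tau)})-F^*,\qquad\omega_\tau=\mathbb E\|w^{(\tau)\perp}\|^2,\qquad\varrho_\tau=\frac{\beta\omega_\tau}2+\frac{\eta\sigma^2}M .
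$$

Write $u=u^{(\tau)}$ and $u'=u^{(\tau+1)}$. For any $y$, convexity and smoothness give

$$
f_m(u')-f_m(y)\le\nabla f_m(w_m^{(\tau)})^\top(u'-y)+\tfrac\beta2|u'-w_m^{(\tau)}|^2 .
$$

Average over $m$. The mean gradient equals $(u-u')/\eta-\bar\xi^{(\tau)}$, and $\eta\beta\le1$. So, if $y$ depends only on the trajectories and the batches before iteration $\tau$,

$$
\mathbb E[F(u')-F(y)]\le\frac{\mathbb E|u-y|^2-\mathbb E|u'-y|^2}{2\eta}+\varrho_\tau .\tag{12}
$$

Smoothness and convexity also give $\frac1M\sum_m|\nabla f_m(u)-b_m|^2\le2\beta(F(u)-F^*)$. Therefore

$$
\mathbb E\|d^{(\tau)}\|^2\le2\beta^2\omega_\tau+4\beta\alpha_\tau .\tag{13}
$$

Let $\bar\alpha$ and $\bar\omega$ be the averages over $\tau<T$. Summing (12) with $y=w^*$, and using $\alpha_0\le D^2/(2\eta)$, gives

$$
\bar\alpha\le\frac{D^2}{\eta T}+\frac{\eta\sigma^2}M+\frac{\beta\bar\omega}2 .
$$

Theorem 1, Lemma 5 and (13) give

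$$
\beta\bar\omega\lesssim\beta h^2\Gamma_0+(h\beta t_*)^2(\beta\bar\omega+\bar\alpha).
$$

For $h\beta t_*\le c$, the last term can be absorbed. Convexity of $F$ then yields (1). To obtain (2), take $\eta$ to be the smallest of $c/(\beta\tau_lt_*)$, $\ D\sqrt{M/(\sigma^2T)}$ and $\tau_l^{-1}(D^2/(\beta\Gamma_0R))^{1/3}$. ∎

## Appendix C: Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $\mathcal I$ be the set of modes with a given eigenvalue $g$. By normality, $Q^*$ preserves their span and multiplies squared norms on it by $1-g$. The vehicles are independent and $\mathbb ES_jb=(Q^*)^jS_0b$. Thus, for $a=b$,

$$
\sum_{i\in\mathcal I}m_i(j)=\sum_{i\in\mathcal I}\Big[(1-g)^j\Delta_i^2+\frac1{M^2}\sum_m|b_m|^2\operatorname{Var}\varphi_i(X_m^j)\Big].\tag{14}
$$

Let $\operatorname{Var}_n$ refer to a chain started in cell $n$. Then

$$
\sum_n\pi_n\operatorname{Var}_n\varphi_i(X^j)=1-\|Q^j\varphi_i\|_\pi^2=1-(1-g_i)^j .\tag{15}
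$$

By Assumption 2, it follows that

$$
\sum_{i\in\mathcal I}m_i(j)\le\frac54\sum_{i\in\mathcal I}\mu_i(j),\qquad
\mu_i(j):=\Delta_i^2(1-g_i)^j+\frac{\delta^2}M\big(1-(1-g_i)^j\big).\tag{16}
$$

Averaging over $j<R$ gives $\Gamma_0\lesssim\Gamma$. The bound $\Gamma\lesssim\nu^2t_1^2$ follows from $\sum_i\Delta_i^2=\|S_0b\|_\pi^2\le2\delta^2$ and $N\le M$. ∎

*Proof of Proposition 2.* We first show that

$$
(\tau+1)\,\mathbb E\|z^{(\tau)}\|^2\lesssim T\Gamma\qquad(\tau<T).\tag{17}
$$

By (10), (11), (16) and Lemma 4,

$$
\mathbb E\|z^{(\tau)}\|^2\lesssim\Gamma+\sum_i\Delta_i^2J_i,\qquad J_i=\sum_{r<\ell}(r+1)\gamma_i(r)e^{-g_i(j-r)} .
$$

By (8), $J_i\lesssim t_i^2$. Next write $j+1=(r+1)+(j-r)$ and use

$$
(r+1)^2\gamma_i(r)\le t_i^2,\qquad\sum_{r<\ell}e^{-g_i(j-r)}\le\frac1{g_i},\qquad(j-r)e^{-g_i(j-r)}\le\frac1{g_i}.
$$

These give $(j+1)J_i\lesssim t_i^2/g_i$. Hence $(j+1)J_i\lesssim t_i^2\min\{R,1/g_i\}$, which proves (17).

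We now follow [12]. Fix $1\le n\le T$, and let $a_k$ be the mean of $\alpha_{n-k+1},\dots,\alpha_n$. Summing (12) over the last $k$ steps with $y=u^{(n-k)}$ gives, for $k<n$,

$$
a_k\le a_{k+1}+\frac1{k(k+1)}\sum_{\tau=n-k}^{n-1}\varrho_\tau .
$$

Taking $y=w^*$ gives $a_n\le D^2/(2\eta n)+\frac1n\sum_{\tau<n}\varrho_\tau$. Adding these inequalities yields

$$
\alpha_n\le\frac{D^2}{2\eta n}+\sum_{\tau<n}\frac{\varrho_\tau}{n-\tau}.
$$

Put $\alpha^*=\max_{\tau\le T}(\tau+1)\alpha_\tau$ and $\omega^*=\max_{\tau<T}(\tau+1)\omega_\tau$. We obtain

$$
\alpha^*\lesssim\frac{D^2}\eta+\Big(\beta\omega^*+\frac{T\eta\sigma^2}M\Big)\log(2T).
$$

Since $\kappa$ is nonincreasing, Chebyshev's sum inequality gives $\sum_{\tau'<\tau}\kappa(\tau-\tau')(\tau'+1)^{-1/2}\lesssim\tau_lt_*(\tau+1)^{-1/2}$. Lemma 5, (13) and (17) therefore imply

$$
\beta\omega^*\lesssim\beta h^2T\Gamma+(h\beta t_*)^2(\beta\omega^*+\alpha^*).
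$$

Combine the last two displays and absorb the final term, using $(h\beta t_*)^2\log(2T)\le c^2$. ∎

## Appendix D: Proof of Theorem 3

The second term in (3) equals both $D^2/(h_0R)$ and $\beta h_0^2\Gamma$. By (i), it is at least $\beta D^2t_*/R$. The upper bound therefore follows from Theorem 2 and Proposition 1, with $\eta$ tuned to $\Gamma$.

For the lower bound, put $R'=\lfloor K/2\rfloor\tau_e$ and $T'=R'\tau_l$, so that $T/3\le T'\le T/2$. We first show that the drift can be large, and then convert it into loss.

### 1) A large drift

**Lemma 6.** There are a centered array $b'$, whose parameters are at most $\delta$ and $(\Delta_i)$, and an additive Gaussian noise of variance at most $\sigma^2$, with the following property. If $z$ is their drift, then some random sequence of arrays $v$, vanishing for $\tau\ge T'$, satisfies

$$
|v_m^{(\tau)}|\le\nu t_1/2,\qquad\mathbb E\|v\|_T^4\lesssim\Gamma^2,\qquad\mathbb E\langle v,z\rangle_T\gtrsim\Gamma .
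$$

*Proof.* Write $\Gamma=\nu^2+\Gamma_{\rm d}+\Gamma_{\rm n}$, where $\Gamma_{\rm n}$ is the noise term. We give three constructions, each with $|v_m^{(\tau)}|\lesssim\nu t_1$ and $\mathbb E\|v\|_T^4\lesssim\Gamma^2$. Their values of $\mathbb E\langle v,z\rangle_T$ are at least

$$
c\nu^2,\qquad c\Gamma_{\rm d}-C\nu^2,\qquad c\Gamma_{\rm n}-C\nu^2 .
$$

Taking the best one and rescaling $v$ proves the lemma. If $\tau_e=1$, the first construction suffices, so we assume $\tau_e\ge2$ in the other two.

In each initial cell, assign signs $s_m=\pm1$ in equal numbers, with $s_m=0$ for one vehicle if the count is odd. At least $M\pi_n/2$ vehicles in cell $n$ have $s_m\ne0$. Put $t=\lceil t_1\rceil\le\tau_e$.

*Local term.* Take $b'_m=\delta s_m$ and scalar noise $\mathcal N(0,\sigma^2)$. Let $k=\lfloor\tau_l/2\rfloor$. In each of the first $R'$ edge epochs, pair each of the first $k$ iterations $\tau$ with $\tau+k$.

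No aggregation separates a pair. So $z_m^{(\tau+k)}-z_m^{(\tau)}$ is Gaussian with mean $k\delta s_m/\tau_l$ and variance $k\sigma^2(1-1/M)/\tau_l^2$. Its expected absolute value is $\gtrsim\nu$ when $s_m\ne0$. It suffices to take

$$
v_m^{(\tau+k)}=-v_m^{(\tau)}=\nu\,\operatorname{sign}\big(z_m^{(\tau+k)}-z_m^{(\tau)}\big),
$$

and $v=0$ at unpaired iterations.

In the other two constructions, we choose functions $\psi_j$ on the cells for $j<R'$, and set $v^{(\tau)}=\mathbf 1_{B_j}S_j^*\psi_j$ with $j=\lfloor\tau/\tau_l\rfloor$. By (5),

$$
\|v\|_T^2\le2\|\psi\|_H^2,\qquad\|\psi\|_H^2:=\frac1R\sum_{j<R'}\|\psi_j\|_\pi^2 .
$$

*Fusion and shuffling terms.* Take $b'_m=\frac12(b_m,\delta s_m)$ and no noise. Let $m_i$ refer to $b'$. By (14)–(16), the sums of $m_i(j)$ and of $\mu_i(j)$ over each eigenspace agree up to universal factors. Put

$$
A=\sum_{r<t}(QQ^*)^r,\qquad\psi_j=AS_jb' .
$$

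The eigenvalue of $A$ in mode $i$ is $\asymp t_i$, so $\mathbb E\|\psi\|_H^2\lesssim\Gamma$. Since $A$ is a sum of $t$ stochastic matrices, $|\psi_j|\le2t\delta$ on $B_j$, and $|\psi_j|\le t\delta/\pi_{\min}$ always.

The sequence $\psi$ is a sum of $M$ independent contributions, one per vehicle. By (ii), each has $H$-norm at most $t\delta/(M\sqrt{\pi_{\min}})\le2\sqrt\Gamma$. Independent mean-zero vectors $Y_m$ in a Hilbert space satisfy

$$
\mathbb E\Big\|\sum_mY_m\Big\|^4\le3\Big(\sum_m\mathbb E\|Y_m\|^2\Big)^2+\sum_m\mathbb E\|Y_m\|^4 .
$$

Applying this to $\psi-\mathbb E\psi$ gives $\mathbb E\|\psi\|_H^4\lesssim\Gamma^2$.

Now pair $v$ with (9). The term in $b'$ contributes nonnegatively, because $A$ is positive semidefinite. In the remaining sum, removing $\mathbf 1_{B_j}$ costs at most $\varepsilon(t\delta/\pi_{\min})\tau_e\delta\le\delta^2$. By (7), (4) and Jensen's inequality,

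$$
\mathbb E\langle\psi_j,S_jP_{j,j-r}b'\rangle_\pi\ge\mathbb E\|A^{1/2}(Q^*)^rS_{j-r}b'\|_\pi^2\gtrsim\sum_it_i(1-g_i)^r\mu_i(j-r).
$$

Let $\mathcal S=\{s<R':1\le s\bmod\tau_e\le\tau_e/2\}$. Each $s=j-r\in\mathcal S$ occurs with at least the first $\tau_e/2$ values of $r$. Therefore

$$
\mathbb E\langle v,z\rangle_T\ge\frac cR\sum_it_i^2\sum_{s\in\mathcal S}\mu_i(s)-\delta^2 .
$$

For every integer $1\le x\le R'$, the set $\mathcal S$ contains at least a third of $\{1,\dots,x\}$. If $g_i\le\frac12$, taking $x=\min\{R',\lfloor1/g_i\rfloor\}$ gives

$$
\sum_{s\in\mathcal S}(1-g_i)^s\gtrsim\min\{R,1/g_i\}.
$$

Also, at least $R/18$ elements of $\mathcal S$ are at least $R/18$, so

$$
\sum_{s\in\mathcal S}\big(1-(1-g_i)^s\big)\gtrsim R\min\{1,g_iR\}.
$$

The modes with $g_i>\frac12$ contribute $O(\delta^2)$ to $\Gamma_{\rm d}$. Thus $\mathbb E\langle v,z\rangle_T\ge c\Gamma_{\rm d}-C\nu^2$.

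*Noise term.* Take $b'=0$ and scalar noise $\mathcal N(0,\sigma^2)$. Let $\zeta_s$ be the average of $\xi^{(\tau)}$ over $(s-1)\tau_l\le\tau<s\tau_l$. Then $z^{(j\tau_l)}=\sum_{r<\ell}P_{j,j-r}\zeta_{j-r}$.

Put $\chi_s=\sigma\tau_l^{-1/2}\operatorname{sign}\zeta_s$, entrywise. We have $\mathbb E[\zeta_s\mid\chi_s]=c_0\chi_s$, where $c_0=\mathbb E|\mathcal N(0,1)|$. Define

$$
\psi_j=\sum_{r<\min\{\ell,t\}}\mathbf 1_{B_{j-r}}(Q^*)^rS_{j-r}\chi_{j-r}^\perp .
$$

Then $|\psi_j|\le4\nu t$. Given the trajectories $X$, the summands are independent with mean zero. On $B_s$, (5) gives

$$
\mathbb E\big[\langle S_s\chi_s^\perp,\varphi_i\rangle_\pi^2\mid X\big]=\frac{\sigma^2}{M\tau_l}\|(S_s^*\varphi_i)^\perp\|^2\asymp\frac{\sigma^2}{M\tau_l}.
$$

Consequently,

$$
\mathbb E\big[\|\psi_j\|_\pi^2\mid X\big]\asymp\frac{\sigma^2}{M\tau_l}\sum_i\sum_{r<\min\{\ell,t\}}\mathbf 1_{B_{j-r}}(1-g_i)^r .\tag{18}
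$$

This is always $O(\Gamma_{\rm n})$. Given $X$, the sequence $\psi$ is a sum of fixed vectors with independent random signs. The fourth-moment inequality above therefore gives $\mathbb E\|\psi\|_H^4\lesssim\Gamma^2$.

Noise from different edge epochs is independent, so (4) yields

$$
\mathbb E\langle\psi_j,S_jz^{(j\tau_l)}\rangle_\pi=c_0\,\mathbb E\|\psi_j\|_\pi^2 .
$$

By (18), this is $\gtrsim\Gamma_{\rm n}$ when $\ell\ge\tau_e/2$, which holds for at least a third of the $j<R'$. Noise from the current edge epoch is independent of $v^{(\tau)}$ and contributes zero. Inserting $\mathbf 1_{B_j}$ costs at most $\varepsilon\cdot4\nu t\cdot\nu\sqrt{\tau_e}\le\nu^2$. Thus $\mathbb E\langle v,z\rangle_T\ge c\Gamma_{\rm n}-C\nu^2$. ∎

### 2) Learning rates with $h\ge h_0$

Let $c_1\le\frac12$ be a small universal constant, fixed below. Put

$$
\beta_1=\min\Big\{\beta,\frac1{ht_*}\Big\},\qquad U^2=h^3R\beta_1\Gamma,\qquad\lambda=\frac{c_1}{hR}.
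$$

Condition (i) gives $h\beta_1\ge h_0\beta$, and hence $U\ge hD/h_0\ge h\nu t_1$. Moreover,

$$
\frac{D^2}{\beta Rh_0^3}=\Gamma\lesssim\nu^2t_1^2\le\frac{D^2}{h_0^2},
$$

so $\lambda\lesssim c_1\beta$.

Write a model as $(x,y)$, where $x$ has the dimension of $b'_m$ and $y$ is scalar. Let $\mathcal K=\{(p,q):q\ge|p|^2/(2U)\}$, and define

$$
G(x,y)=\max_{(p,q)\in\mathcal K}\Big\{p^\top x-qy-\frac{|p|^2+q^2}2\Big\},\qquad
f_m(x,y)=c_1\beta_1G(x,y)+\frac\lambda2y^2+b_m'^\top x .
$$

The maximizer $(p,q)$ is the projection of $(x,-y)$ onto the convex set $\mathcal K$, and $\nabla G=(p,-q)$. Thus $G$ is convex, $1$-smooth and nonnegative, with $G(0)=0$.

Start at $w^*=0$, and add the noise of Lemma 6 to the $x$-gradient. For small $c_1$, this task lies in $\mathcal T$. It satisfies $F(x,y)-F^*\ge\lambda y^2/2$.

For $y\ge0$, the optimality conditions of the projection are

$$
q=\frac{|p|^2}{2U},\qquad x=p\Big(1+\frac{y+q}U\Big).
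$$

If also $y\le U$, then either $q\ge U$ or $|p|\ge|x|/3$. Hence

$$
q\ge\frac{\min\{|x|^2,U^2\}}{18U}\qquad(0\le y\le U).\tag{19}
$$

We next show that the vehicles disagree in $x$. In this task, $d_m=\nabla F(w_m)$, so $\|d^\perp\|\le(c_1\beta_1+\lambda)\|w^\perp\|$. Also, $ht_*(c_1\beta_1+\lambda)\le2c_1$. Since $w^\perp=e-hz$, Lemma 5 and Theorem 1 give $\mathbb E\|e\|_T^2\lesssim c_1^2h^2\Gamma$ for small $c_1$.

Put $Y=\langle v,z\rangle_T$. Hölder's inequality gives

$$
\mathbb E|Y|^{4/3}\le(\mathbb E\|v\|_T^4)^{1/3}(\mathbb E\|z\|_T^2)^{2/3}\lesssim\Gamma^{4/3},\qquad
\tfrac12\mathbb EY\le(\mathbb E|Y|^{4/3})^{3/4}\,\mathbb P\big(Y\ge\tfrac12\mathbb EY\big)^{1/4}.
$$

Together with Markov's inequality, this shows that, with probability at least a universal positive constant,

$$
Y\ge c\Gamma,\qquad\|v\|_T+\|z\|_T\le C\sqrt\Gamma,\qquad\|e\|_T\le Cc_1h\sqrt\Gamma .\tag{20}
$$

These constants do not depend on $c_1$. We work on the event (20). For small $c_1$, it implies $|\langle hv,x^\perp\rangle_T|\gtrsim h^2\Gamma$ and $\|x^\perp\|_T\lesssim h\sqrt\Gamma$. Define

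$$
Z=\frac1{TM}\sum_{\tau<T'}\sum_m\min\{|x_m^{(\tau)}|^2,U^2\}.
$$

At each iteration,

$$
\langle hv,x^\perp\rangle=\frac1{2M^2}\sum_{m,m'}h(v_m-v_{m'})^\top(x_m-x_{m'}),\qquad h|v_m-v_{m'}|\le U .
$$

For vectors with $|a|\le U$, we have $|a^\top a'|\le(|a|+|a'|)\min\{|a'|,U\}$. The function $\min\{|\cdot|,U\}$ is subadditive. Cauchy–Schwarz therefore gives

$$
|\langle hv,x^\perp\rangle_T|\le\sqrt2\,\big(h\|v\|_T+\|x^\perp\|_T\big)\sqrt Z .
$$

So $Z\gtrsim h^2\Gamma$, with a constant independent of $c_1$. The drift has no $y$-component, so $\|y^\perp\|_T\le\|e\|_T$. We now fix $c_1$ so small that $4\|y^\perp\|_T^2\le Z/2$ on (20).

It remains to convert $Z$ into loss. All $y_m^{(\tau)}$ are nonnegative, and

$$
\bar y^{(\tau+1)}=(1-c_1/T)\,\bar y^{(\tau)}+\eta c_1\beta_1\bar q^{(\tau)},\qquad(1-c_1/T)^T\ge\tfrac12 .
$$

If $\bar y^{(\tau)}>U/2$ for some $\tau<T'$, then $\bar y^{(T')}\ge U/4$.

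Otherwise, for $\tau<T'$, every vehicle with $y_m^{(\tau)}>U$ has $U^2\le4|y_m^{(\tau)\perp}|^2$. Such vehicles contribute at most $Z/2$ to $Z$. Applying (19) to the other vehicles gives

$$
\bar y^{(T')}\ge\frac{c_1\beta_1hR}2\cdot\frac{Z}{36U}\gtrsim\frac{h^3R\beta_1\Gamma}U=U .
$$

In both cases, $\bar y^{(\tau)}\gtrsim U$ for $T'\le\tau\le T$. The $y$-coordinates of $\hat u$ and $u^{(T)}$ are therefore $\gtrsim U$ on (20). Both outputs have expected excess loss

$$
\gtrsim\lambda U^2=c_1h^2\beta_1\Gamma\ge c_1\beta h_0^2\Gamma .
$$

### 3) Learning rates with $h<h_0$

Take the scalar losses $f_m(w)=\lambda w^2/2$ with $\lambda=c_1/(h_0R)\le\beta$. Use no noise and start at $D$. Since $\eta\lambda T\le\frac12$, all iterates are at least $D/2$. The excess loss of either output is $\gtrsim D^2/(h_0R)$.

### 4) The statistical term

For any $\eta$, take $f_m(w)=\lambda w^2/2$ with $\lambda=\min\{\beta,1/(2\eta T)\}$. Use noise $\mathcal N(0,\sigma^2)$ and start at $D$.

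Since $(1-\eta\lambda)^T\ge\frac12$ and $T\ge4$, both outputs have mean at least $D/2$ and variance $\gtrsim\eta^2\sigma^2T/M$. If $\lambda=\beta$, the expected excess loss is $\gtrsim\beta D^2\ge\sigma D/\sqrt{MT}$, by (i). Otherwise it is

$$
\gtrsim\frac{D^2}{\eta T}+\frac{\eta\sigma^2}M\ge\frac{\sigma D}{\sqrt{MT}} .
$$

Thus, for every $\eta$, each term of (3) is attained up to a universal constant by a task in $\mathcal T$. ∎
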